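# Sharp Worst-Case Bounds for the Toland-Singer Approach to Semi-Obnoxious Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single facility location problem in $\mathbb R^n$ with attraction points, repulsion points, arbitrary positive weights and polyhedral gauges. Wagner, Martínez-Legaz and Tammer solve it by one linear program for each grid point of its Toland-Singer dual. Fix $n\ge2$, and allow $M\ge n$ repulsion points and $v\ge 8n^2$ extreme points per unit ball. We show that the largest possible number of these grid points is $\Theta(M^nv^{n\lfloor n/2\rfloor})$, and that all of them can be optimal. A natural way to avoid the enumeration is to alternate between the primal and the dual problem, as in the D.C. algorithm. With $M\ge 6n$ points of each kind, we prove that this iteration needs the same order of linear programs in the worst case. The lower bound holds for every choice of subgradients, on instances that use a single norm and have a single critical point. For a prescribed gauge we obtain the order $\Theta(M^n)$ under a condition on the edges of the dual unit ball. The condition holds for the Chebyshev norm if $n\ge3$, and for every planar polyhedral gauge whose dual ball is not a parallelogram. For the remaining planar polyhedral gauges, $O(M)$ steps reach a critical point.

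*Keywords:* Semi-obnoxious facility, polyhedral gauge, Toland-Singer duality, finite dominating set, D.C. algorithm, lower bounds

## 1. Introduction

A semi-obnoxious facility should be close to its users and far from those whom it disturbs. The standard model minimizes a weighted sum of distances to attraction points minus a weighted sum of distances to repulsion points [6, 7]. For polyhedral gauges, the geometry of the classical Fermat-Weber problem [8] leads to finite sets of candidate solutions, and Nickel and Dudenhöffer [19] gave polynomial algorithms in the plane.

Wagner, Martínez-Legaz and Tammer [25] treat the problem in $\mathbb R^n$ by the duality of Toland [23] and Singer [22]. They show that the dual problem has a solution among finitely many grid points, which depend only on the repulsion data. Their algorithm solves one linear program for each such point. Löhne and Wagner [14] extend this method and its primal counterpart to D.C. programs with one polyhedral component. The complexity analysis is left to later work in [25].

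We ask how large the dual grid can be, and whether one can save linear programs by moving through it instead of enumerating it. The optimality relations in [25] suggest how to move: a location determines a dual point, and one linear program turns the dual point into a new location. This is the D.C. algorithm (DCA), which terminates finitely on polyhedral problems [20]. Variants of it have been applied to location problems with weights of both signs [4, 18].

We measure a unit ball by its number of extreme points, that is, by the number of rays it contributes to the construction grid of [25]. The known sharp bounds for sums of polyhedral functions [17] and for Minkowski sums [2] use a parameter that corresponds to the number of *facets* of the unit balls. They do not show what can be attained with few extreme points. The analogous question for Minkowski sums was settled in $\mathbb R^3$ in [9] and posed for higher dimensions in [12]. For DCA, the sharp results in [1, 11] concern the accuracy reached under smoothness assumptions. We know of no earlier lower bound for the location problem in fixed dimension that is superlinear in the number of given points.

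For fixed $n\geq 2$ and arbitrary positive weights, we prove the following.

1. With $M\ge1$ repulsion points and $v\ge8n^2$ extreme points per unit ball, the maximal size of the dual grid is $\Theta\big((Mv^{\lfloor n/2\rfloor})^{\min\{M,n\}}\big)$. No grid point can be discarded on the basis of the repulsion data alone (Theorem 5.1 and Proposition 5.2).
2. With $M\ge6n$ points of each kind and $v\ge 8n^2$, the iteration needs $\Theta(M^nv^{n\lfloor n/2\rfloor})$ steps in the worst case. This remains true if all points use one suitably chosen norm, the optimal location is the only critical point, and the iteration starts at a solution of the problem without repulsion (Theorem 6.4).
3. For a prescribed gauge whose dual ball has a chain of edge directions (Definition 6.6), the worst case is $\Theta(M^n)$ steps. In the plane, every polyhedral gauge has worst case either $\Theta(M^2)$ or $O(M)$ (Theorem 6.7 and Corollary 6.8).

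Thus the exponent of $v$ grows quadratically with the dimension. The order $(Mv)^n$, which the planar case suggests, is correct only for $n\le3$.

The proofs combine two constructions. The first is a norm for which one distance term imitates the effect of about $v^{\lfloor n/2\rfloor}$ equally spaced parallel grid hyperplanes. It builds on the polytopes with large planar shadows of Amenta and Ziegler [3] and on the folding idea of [5, 26]. The second is a counter in which each coordinate repeatedly restarts the preceding ones. Recursions of this kind go back to Klee and Minty [13], and restarting is also the mechanism of Vattani's example for $k$-means [24].

Section 2 states the model, and Section 3 collects known facts and the upper bounds. Section 4 shows which functions can be built from distances. Section 5 determines the size of the dual grid, and Section 6 the length of the iteration.

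## 2. The Model

Throughout, $n\ge2$, and a *unit ball* is a convex polytope $B\subset\mathbb R^n$ with the origin in its interior. Its polar $B^*$ is the *dual ball*, and its gauge is

$$\gamma_B(x)=\min\{\lambda\ge0\mid x\in\lambda B\}=\max_{y\in B^*}\langle y,x\rangle. \tag{1}$$

The gauge is a norm if $B=-B$. Given attraction points $\overline a^m$, repulsion points $\underline a^m$, positive weights and unit balls, put

$$g(x)=\sum_{m=1}^{\overline M}\overline w_m\gamma_{\overline B_m}(x-\overline a^m),\qquad h(x)=\sum_{m=1}^{\underline M}\underline w_m\gamma_{\underline B_m}(x-\underline a^m),\qquad f=g-h.$$

The location problem and its Toland-Singer dual are

$$\inf_{x\in\mathbb R^n}\{g(x)-h(x)\}, \tag{P}$$

$$\inf_{y\in\operatorname{dom}h^*}\{h^*(y)-g^*(y)\}. \tag{D}$$

Their solution sets are denoted by $\mathcal X$ and $\mathcal Y$. The *dual grid points* (with respect to repulsion) are the extreme points of the sets $\partial h(x)$, $x\in\mathbb R^n$. They form a finite set $\underline{\mathcal I}_D$.

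## 3. Preliminaries

We write $t_+=\max\{t,0\}$. The indicator function of a convex set $Q$ is $\mathbb I_Q$, and its normal cone at $x$ is $N_Q(x)$. The unit vectors are $e^1,\dots,e^n$, and $\mathbf 1$ is the vector of ones. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $n$, and also on the gauge when it is prescribed.

### 3.1. Duality and the Primal-Dual Iteration

**Theorem 3.1 ([25, Remark 3.4, Theorems 3.2, 4.2 and 4.11]).** *The optimal value of (P) is finite if and only if*

$$\sum_m\underline w_m\underline B_m^*\subseteq\sum_m\overline w_m\overline B_m^*. \tag{2}$$

*In this case $\mathcal X\ne\emptyset$, $\mathcal Y=\bigcup_{x\in\mathcal X}\partial h(x)$ and $\mathcal Y\cap\underline{\mathcal I}_D\neq\emptyset$. Moreover, $\partial h(x)\subseteq\partial g(x)$ for all $x\in\mathcal X$.*

Algorithm 5.1 of [25] evaluates $g^*(y)$ by a linear program for every $y\in\underline{\mathcal I}_D$. The following iteration solves one such program per step.

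**Definition 3.2.** A *run* is a sequence $(x^t)_{t\ge0}$ such that $x^0$ minimizes $g$ and

$$y^t\in\partial h(x^t),\qquad x^{t+1}\in\partial g^*(y^t)=\operatorname*{argmin}_x\{g(x)-\langle y^t,x\rangle\}. \tag{3}$$

A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$. The *length* of a run is the least $t$ for which $x^t$ is critical.

Under (2), the sets in (3) are non-empty. We use the same terms for other pairs of convex functions in place of $(g,h)$.

### 3.2. Upper Bounds

We shall use three standard facts.

- **(F1)** A polytope in $\mathbb R^n$ with at most $v$ extreme points has $O(v^{\lfloor n/2\rfloor})$ faces [16].
- **(F2)** An arrangement of $H\ge1$ hyperplanes in $\mathbb R^n$ has $O(H^n)$ relatively open faces [15, Section 6.1].
- **(F3)** Suppose that finite convex functions $\varphi^\nu$ converge pointwise on $\mathbb R^n$ to a finite function $\varphi$. Then they converge uniformly on compact sets. If $x^\nu\to x$ and $y^\nu\in\partial\varphi^\nu(x^\nu)$, then $\operatorname{dist}(y^\nu,\partial\varphi(x))\to0$ [21, Theorems 10.8 and 24.5].

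**Lemma 3.3.** *Suppose that there are at most $M$ repulsion points and that their unit balls have at most $v$ extreme points each. Then the number of distinct sets $\partial h(x)$ is $O(M^nv^{n\lfloor n/2\rfloor})$. For every $y\in\underline{\mathcal I}_D$, the singleton $\{y\}$ is one of these sets.*

*Proof.* Consider the hyperplanes $\underline a^m+\operatorname{span}F$, where $F$ is an $(n-2)$-face of $\underline B_m$. By (F1) there are $O(Mv^{\lfloor n/2\rfloor})$ of them. The face of their arrangement that contains $x$ determines which cones over facets of $\underline B_m$ contain $x-\underline a^m$. Hence it determines $\partial h(x)$, and (F2) applies. If a vector $p$ exposes the extreme point $y$ of $\partial h(x)$, then $\partial h(x+\varepsilon p)=\{y\}$ for small $\varepsilon>0$, because $h$ is polyhedral. □

The next lemma is the usual argument for finite termination (cf. [20]). It holds for any starting point, and also in dimension one.

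**Lemma 3.4.** *In a sequence satisfying (3), the non-critical terms $x^t$ have pairwise distinct sets $\partial h(x^t)$.*

*Proof.* Put $f_t(x)=g(x)-\langle y^t,x\rangle+h^*(y^t)$. Then $f_t(x)\ge f(x)$, with equality if $y^t\in\partial h(x)$. Therefore $f(x^{t+1})\le\min f_t\le f(x^t)$. Suppose that $t<t'$ and $y^t\in\partial h(x^{t'})$. Then

$$f_t(x^{t'})=f(x^{t'})\le f(x^{t+1})\le\min f_t .$$

Thus $y^t\in\partial g(x^{t'})$, and $x^{t'}$ is critical. □

## 4. Functions Built from Distances

A *$B$-sum* is a function $\sum_iw_i\gamma_B(\cdot-a^i)$ with $w_i>0$. An *edge direction* of $B^*$ is a non-zero vector parallel to an edge of $B^*$. A *hinge* with normal $d\neq0$ is a function $w(\langle d,\cdot\rangle-c)_+$ with $w>0$. A *comb* with $N$ teeth along a non-zero linear form $\ell$ is a function

$$x\mapsto w\sum_{i=0}^{N-1}(\ell(x)-c-i)_+,\qquad w>0,\ c\in\mathbb R .$$

### 4.1. One Hinge per Point

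**Lemma 4.1.** *Let $B$ be a unit ball and let $K\subset\mathbb R^n$ be bounded. Let $\varphi$ be the sum of an affine function and $m\ge0$ hinges whose normals are edge directions of $B^*$. Then some $B$-sum with at most $m+n$ terms differs from $\varphi$ on $K$ by a constant.*

*Proof.* Let $p$ expose a proper face $F$ of $B^*$. By (1), on any given bounded set and for large $\lambda$,

$$\gamma_B(x+\lambda p)=\lambda\gamma_B(p)+\max_{y\in F}\langle y,x\rangle. \tag{4}$$

For an edge $F=[y,y']$ the maximum equals $\langle y,x\rangle+\langle y'-y,x\rangle_+$. After translating and scaling, one term therefore represents any one of the hinges on $K$, up to an affine function.

It remains to represent one linear function. Since $0\in\operatorname{int}B^*$, Carathéodory's theorem writes its gradient as a non-negative combination of at most $n$ vertices of $B^*$. Apply (4) to these vertices. □

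### 4.2. Many Hinges per Point

We now construct a norm for which one term approximates a whole comb. For an integer $P\ge1$ put

$$V_P(t)=\sum_{i=1}^P\left|t-i+\tfrac12\right| .$$

Every comb with $P$ teeth along $\ell$ arises from $V_P\circ\ell$ by a translation, a positive factor and the addition of an affine function.

**Definition 4.2.** A finite set $R$ *generates* a sublinear function $\sigma$ at $x$ if there are $\lambda_r\ge0$ with $x=\sum_{r\in R}\lambda_rr$ and $\sigma(x)=\sum_{r\in R}\lambda_r\sigma(r)$.

The following lemma is a deformed product construction in the spirit of [3]. We need the additional property that the breakpoints are equally spaced.

**Lemma 4.3.** *Let $q\ge2$ be an integer and $P=q^{\lfloor n/2\rfloor}$. There are a sublinear function $\sigma:\mathbb R^n\to\mathbb R$, vectors $b,d$ and a linear form $\tau$ with $\tau(b)>0=\tau(d)$ such that:*

*(a) $\sigma(b+td)-V_P(t)$ is constant in $t\in\mathbb R$;*

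*(b) for every compact interval $J$ there is a set $R$ of at most $nq$ vectors, with $\tau>0$ on $R$, that generates $\sigma$ at every point of a neighbourhood of $b+Jd$.*

*Proof.* For $n=2$ take

$$\sigma(t,s)=\sum_{i=1}^q\left|t-(i-\tfrac12)s\right|,\qquad b=(0,1),\quad d=(1,0),\quad\tau(t,s)=s .$$

Let $R$ consist of the $q+2\le2q$ vectors $(t,1)$ with $t\in\{t_-,\frac12,\frac32,\dots,q-\frac12,t_+\}$, where the open interval $(t_-,t_+)$ contains $J\cup[0,q]$. Since $\sigma$ is linear on the cone spanned by any two consecutive vectors, (b) holds.

To raise the dimension we use the following operation. Given a vector $p\in\mathbb R^n$ and continuous, positively homogeneous functions $S,L$ of a new variable $\xi$, put

$$\sigma'(x,\xi)=\sigma(x+S(\xi)p)+L(\xi)=\max_{y\in\partial\sigma(0)}\{\langle y,x\rangle+L(\xi)+\langle y,p\rangle S(\xi)\}.$$

This function is sublinear provided that

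$$L+\lambda S\ \text{ is convex whenever }\ |\lambda|\le\max\{\sigma(p),\sigma(-p)\}. \tag{5}$$

Suppose that $\xi=\sum_i\mu_i\xi^i$ with $\mu_i\ge0$, where $S$ and $L$ are linear on the cone spanned by the $\xi^i$. Then

$$(x,\xi)=(x+S(\xi)p,\,0)+\sum_i\mu_i\,(-S(\xi^i)p,\ \xi^i), \tag{6}$$

and $\sigma'$ is additive on this decomposition. Hence, if $R$ generates $\sigma$ at $x+S(\xi)p$, then $R\times\{0\}$ together with the vectors $(-S(\xi^i)p,\xi^i)$ generates $\sigma'$ at $(x,\xi)$.

*From even $n$ to $n+2$.* Take $p=d$, $\xi=(t,s)$ and

$$S(t,s)=t+2\sum_{i=1}^{q-1}(-1)^i(t-iPs)_+,\qquad L(t,s)=2P\sum_{i=1}^{q-1}(t-iPs)_+-P(q-1)t .$$

Letting $t\to\pm\infty$ in (a) gives $\sigma(\pm d)=P$, so (5) holds. Put $b'=(b,0,1)$, $d'=(0,1,0)$ and $\tau'(x,t,s)=\tau(x)+s$. Up to a constant,

$$\sigma'(b'+td')=V_P(S(t,1))+L(t,1). \tag{7}$$

As $t$ runs through $[0,qP]$, the value $S(t,1)$ traverses $[0,P]$ exactly $q$ times, at unit speed and in alternating directions. For other $t$ it lies outside $[0,P]$. Hence the slope of $V_P(S(t,1))$ jumps by $2$ at each of $\frac12,\frac32,\dots,qP-\frac12$, and by $-2P$ at each of $P,2P,\dots,(q-1)P$. The latter jumps are cancelled by $L$. For $t<0$ the slope of (7) is $-qP$. Thus (7) equals $V_{qP}(t)$ up to a constant, which proves (a).

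For (b), choose $R$ for the interval $\{S(t,1)\mid t\in J\}$. Add to $R\times\{0\}$ the $q+1\le2q$ vectors

$$(-S(t,1)d,\ t,\ 1),\qquad t\in\{t_-,P,2P,\dots,(q-1)P,t_+\},$$

where $(t_-,t_+)\supset J\cup[0,qP]$. On these vectors $\tau'=1$. Now (b) follows from (6) and the continuity of $S$.

*From even $n$ to $n+1$.* Take $p=b$, $\xi\in\mathbb R$, $S(\xi)=-|\xi|$ and $L(\xi)=\max\{\sigma(b),\sigma(-b)\}\,|\xi|$. Then (5) holds. Put $b'=(b,0)$, $d'=(d,0)$ and $\tau'(x,\xi)=\tau(x)$. Property (a) is unchanged. Property (b) follows from (6) after adding the $2\le q$ vectors $(b,\pm1)$. □

Next we attach this function to one facet of a given unit ball.

**Lemma 4.4.** *Let $q$ and $P$ be as above. Let $B$ be a symmetric unit ball, $\ell\ne0$ a linear form, $K$ a compact set and $\varepsilon>0$. Arbitrarily close to $B$, in the Hausdorff metric, there is a symmetric unit ball $B'$ such that:*

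*(a) $B'$ has at most $2nq$ more extreme points than $B$;*

*(b) every edge direction of $B^*$ is an edge direction of $(B')^*$;*

*(c) for some $w>0$, some $a\in\mathbb R^n$ and some affine function $\chi$,*

$$\max_{x\in K}\left|w\gamma_{B'}(x-a)+\chi(x)-V_P(\ell(x))\right|<\varepsilon .$$

*Proof.* The relative interiors of the facets are dense in the boundary of $B$. We may therefore change $\ell$ slightly, at the cost of an error below $\varepsilon/2$, so that it vanishes at a point $u^n$ in the relative interior of a facet $F$. Extend $u^n$ to a basis $u^1,\dots,u^n$ with $\ell(u^1)=1$ and $\ell(u^i)=0$ for $i\ge2$.

Take $\sigma,b,d,\tau,R$ from Lemma 4.3 for an interval $J\supseteq\ell(K)$. Choose a basis $z^1=d,z^2,\dots,z^{n-1}$ of $\ker\tau$ and a vector $z^n$ with $\tau(z^n)=1$. For $\delta>0$ define a linear bijection $A$ by

$$Au^1=d,\qquad Au^i=\delta z^i\quad(1<i<n),\qquad Au^n=\delta^2z^n .$$

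As $\delta\to0$, we have $Ax\to\ell(x)d$ uniformly on $K$, and $\delta^2A^{-1}r\to\tau(r)u^n$ for $r\in R$. Fix $\delta$ so small that:

- $R$ generates $\sigma$ at $b+Ax$ for all $x\in K$;
- $|\sigma(b+Ax)-\sigma(b+\ell(x)d)|<\varepsilon/2$ for all $x\in K$;
- each $A^{-1}r$ is a positive multiple of a point $p_r$ in the relative interior of $F$.

Rescaling the elements of $R$, we may assume that $A^{-1}r=p_r$.

Let $\pi$ be the linear form that equals $1$ on $F$, and let $c=\max_{x\in B}\sigma(Ax)$. For small $\eta>0$ define

$$\psi(x)=(1-c\eta)\pi(x)+\eta\,\sigma(Ax),\qquad B'=\operatorname{conv}\big(B\cup\{\pm p_r/\psi(p_r)\mid r\in R\}\big).$$

As $\eta\to0$ we have $\psi(\pm p_r)\to\pm1$, so $B'\to B$. Property (a) is clear.

The edge directions of $B^*$ are the normals of the hyperplanes spanned by the $(n-2)$-faces of $B$. Such a face contains none of the points $\pm p_r$. A linear form that exposes it in $B$ therefore also exposes it in $B'$ when $\eta$ is small. This proves (b).

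For small $\eta$, the sublinear function $\psi$ is at most $1$ on $B$ and at the added points. Hence $\psi\le\gamma_{B'}$. If $R$ generates $\sigma$ at $Ax$ with coefficients $\lambda_r$, then $x=\sum_r\lambda_rp_r$ and

$$\gamma_{B'}(x)\le\sum_r\lambda_r\gamma_{B'}(p_r)\le\sum_r\lambda_r\psi(p_r)=\psi(x).$$

With $a=-A^{-1}b$ we conclude that

$$\gamma_{B'}(x-a)=(1-c\eta)\pi(x-a)+\eta\,\sigma(b+Ax)\qquad(x\in K).$$

Together with Lemma 4.3(a), this gives (c) for $w=1/\eta$. □

**Proposition 4.5.** *Let $q\ge2$, and let finitely many combs with $q^{\lfloor n/2\rfloor}$ teeth be given, along at most $2n-1$ different linear forms. There is a sequence of symmetric unit balls $B^\nu$, converging to the unit ball of the Manhattan norm, such that:*

*(a) $B^\nu$ has at most $4n^2q$ extreme points;*

*(b) $e^1,\dots,e^n$ are edge directions of $(B^\nu)^*$;*

*(c) each of the combs is a pointwise limit of functions $w^\nu\gamma_{B^\nu}(\cdot-a^\nu)+\chi^\nu$ with $w^\nu>0$ and $\chi^\nu$ affine.*

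*Proof.* It suffices to approximate $V_P\circ\ell$ for each of the forms $\ell$. The Manhattan unit ball has $2n$ extreme points and satisfies (b). Starting from it, apply Lemma 4.4 once for each form, with $K=[-\nu,\nu]^n$ and $\varepsilon=1/\nu$. Choose each new ball within $1/\nu$ of the preceding one, and so close to it that the strict inequalities already obtained remain true. The final ball has at most $2n+2nq(2n-1)\le4n^2q$ extreme points. □

## 5. The Size of the Dual Grid

**Theorem 5.1 (Size of the Dual Grid).** *Let $M\ge1$ and $v\ge8n^2$. Consider all choices of at most $M$ repulsion points, positive weights and unit balls with at most $v$ extreme points. Then*

$$\max|\underline{\mathcal I}_D|=\Theta\Big(\big(Mv^{\lfloor n/2\rfloor}\big)^{\min\{M,n\}}\Big).$$

*This order is attained with one common norm for all repulsion points.*

*Proof.* For $M\ge n$ the upper bound is Lemma 3.3. For $M<n$, note that every dual grid point is a sum of one vertex from each $\underline w_m\underline B_m^*$, and apply (F1).

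For the lower bound we let the summands act in independent directions, as in [10]. Put

$$k=\min\{M,n\},\qquad q=\lfloor v/(4n^2)\rfloor,\qquad N=\lfloor M/k\rfloor\, q^{\lfloor n/2\rfloor}.$$

The function $\varphi(x)=\sum_{j=1}^k\sum_{i=0}^{N-1}(x_j-i)_+$ is a sum of at most $M$ combs with $q^{\lfloor n/2\rfloor}$ teeth, along $k$ forms. By Proposition 4.5 it is a pointwise limit of functions $h^\nu+\chi^\nu$, where $h^\nu$ is a $B^\nu$-sum with at most $M$ terms and $\chi^\nu$ is affine.

Choose $(N+1)^k$ points at which $\varphi$ has pairwise different gradients. By (F3), the subdifferentials of $h^\nu$ at these points are pairwise disjoint for large $\nu$. Each of them contains a dual grid point of $h^\nu$. □

The next result shows that the whole grid is needed, whatever the repulsion data are.

**Proposition 5.2.** *Let any repulsion data with $M$ points be given. The following hold with attraction data that satisfy (2) and use only the given unit balls.*

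*(i) For each $y\in\underline{\mathcal I}_D$, one can choose $M+1$ attraction points so that $\mathcal Y=\{y\}$.*

*(ii) One can choose $2M$ attraction points so that $\mathcal Y=\underline{\mathcal I}_D$ and $\mathcal X$ has at least $|\underline{\mathcal I}_D|$ connected components.*

*Proof.* The sets $U_y=\{x\mid\partial h(x)=\{y\}\}$, $y\in\underline{\mathcal I}_D$, are open and pairwise disjoint. They are non-empty by Lemma 3.3.

(i) Take $a\in U_y$ and $g=h+\gamma_{\underline B_1}(\cdot-a)$. Then $\mathcal X=\{a\}$, and Theorem 3.1 applies.

(ii) Choose a vector $p$ that is orthogonal to no edge of any $\underline B_m^*$, and put $g(x)=\frac12h(x+p)+\frac12h(x-p)$. Then $f\ge0$, and $f(x)=0$ exactly when every summand of $h$ is affine on $[x-p,x+p]$. In that case $\langle\cdot,p\rangle$ is constant on the face $\partial\gamma_{\underline B_m}(x-\underline a^m)$ of $\underline B_m^*$, so this face is a vertex for each $m$. Hence all zeros of $f$ lie in $\bigcup_yU_y$. If $p$ is short enough, every $U_y$ contains a zero. The assertions follow from Theorem 3.1. □

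## 6. The Length of the Primal-Dual Iteration

The instances of Proposition 5.2(ii) have many separate optimal locations. We now construct instances with a single critical point on which every run is long.

### 6.1. A Counter on a Box

Fix an integer $N\ge1$ and put

$$\rho_j=N(4N+1)^{j-1},\qquad Q_1=[0,N],\qquad Q_{j+1}=Q_j\times[0,4N\rho_j].$$

Let $\hat x$ denote the corner of $Q_j$ opposite to $0$, and let $u(x)=x_1+\dots+x_j$. On $Q_j$ we have $0\le u\le\rho_j$, with equality only at $0$ and at $\hat x$, respectively.

We define convex functions $g_j,h_j$ on $\mathbb R^j$ recursively, beginning with

$$g_1(x)=2\sum_{i=0}^{N-1}(x-i)_+-x,\qquad h_1(x)=2\sum_{i=0}^{N-1}\left(x+\tfrac12-i\right)_+ .$$

Given $g_j$ and $h_j$, write $\rho=\rho_j$ and $C(t)=\sum_{i=0}^{N-1}(t-4\rho i)_+$, and put

$$\begin{aligned}\overline\varphi(z)&=3C(z)-2z,&\quad\underline\varphi(z)&=3C(z-\tfrac12),\\ \overline\psi(s)&=3C(s-2\rho),&\underline\psi(s)&=2C(s-\rho+\tfrac12)+C(s-3\rho+\tfrac12).\end{aligned}$$

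Choose $\Lambda$ larger than $\|y'-y\|_\infty$ for all subgradients $y'$ of $g_j$ and $y$ of $h_j$, taken at arbitrary points. For $(x,z)\in\mathbb R^j\times\mathbb R$ define

$$\begin{aligned}g_{j+1}(x,z)&=g_j(x)+\Lambda\big[\overline\varphi(z)+\overline\psi(z+u(x))\big],\\ h_{j+1}(x,z)&=h_j(x)+\Lambda\big[\underline\varphi(z)+\underline\psi(z+u(x))\big].\end{aligned} \tag{8}$$

The breakpoints of $h_1$, $\underline\varphi$ and $\underline\psi$ lie in $\frac12+\mathbb Z$. Hence every $h_j$ is differentiable at all integer points.

The new coordinate $z$ will rest while $x$ travels from $0$ to $\hat x$. Two further steps will then raise $z$ by $4\rho$ and return $x$ to $0$.

**Proposition 6.1.** *For every $j\ge1$ the following hold, with $T=(N+2)(N+1)^{j-1}-2$.*

*(i) The origin is the only minimizer of $g_j$ on $Q_j$.*

*(ii) Both $g_j$ and $h_j$ are differentiable at $\hat x$, and all coordinates of $\nabla g_j(\hat x)-\nabla h_j(\hat x)$ are negative.*

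*(iii) There are distinct integer points $0=p^0,p^1,\dots,p^T=\hat x$ in $Q_j$ such that, for $t<T$, the point $p^{t+1}$ is the only minimizer of $g_j-\langle\nabla h_j(p^t),\cdot\rangle$ on $Q_j$.*

*(iv) If $x\in Q_j$, $\lambda\ge0$ and $\lambda\mathbf 1\in\partial g_j(x)-\partial h_j(x)+N_{Q_j}(x)$, then $x=\hat x$.*

*Proof.* Let $j=1$. For $0\le i<N$, the slope of $g_1$ on $(i,i+1)$ is $2i+1$, and $h_1'(i)=2i+2$. This gives (i), and (iii) with $p^t=t$. By monotonicity of the subdifferential of $\sum_i(\cdot-i)_+$, every element of $\partial g_1(x)-\partial h_1(x)$ is at most $-1$. This gives (iv), and also (ii), since $N$ is not a breakpoint.

Assume the assertions for $j$. In the rest of the proof, $\hat x$, $T$ and $p^t$ refer to $Q_j$. For $\theta=4\rho i$ with $0\le i<N$, the four functions have the following slopes.

| Function | Slope and interval | Slope and interval |
|---|---|---|
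| $\overline\varphi$ | $3i-2$ on $(\theta-4\rho,\ \theta)$ | $3i+1$ on $(\theta,\ \theta+4\rho)$ |
| $\underline\varphi$ | $3i$ on $(\theta-4\rho+\frac12,\ \theta+\frac12)$ | $3i+3$ on $(\theta+\frac12,\ \theta+4\rho+\frac12)$ |
| $\overline\psi$ | $3i$ on $(\theta-2\rho,\ \theta+2\rho)$ | $3i+3$ on $(\theta+2\rho,\ \theta+6\rho)$ |
| $\underline\psi$ | $3i$ on $(\theta-\rho-\frac12,\ \theta+\rho-\frac12)$ | $3i+2$ on $(\theta+\rho-\frac12,\ \theta+3\rho-\frac12)$ |

For $i=N$ the middle column remains valid, and its intervals extend to $+\infty$.

(i) The function $\overline\varphi$ is strictly increasing on $[0,\infty)$, and $\overline\psi$ is non-decreasing. So (i) carries over to $j+1$.

(ii) At $(\hat x,4N\rho)$ all terms in (8) are differentiable. The difference of the gradients is $(\nabla g_j(\hat x)-\nabla h_j(\hat x),\,-2\Lambda)$.

(iii) At a current integer point, let $y$, $\alpha$ and $\beta$ be the derivatives of $h_j$, $\underline\varphi$ and $\underline\psi$. The next point minimizes

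$$g_j(x)-\langle y,x\rangle+\Lambda E(z,u(x)),\qquad E(z,u)=\overline\varphi(z)-\alpha z+\overline\psi(z+u)-\beta(z+u).$$

We first minimize $E$ over $z\in[0,4N\rho]$ for fixed $u\in[0,\rho]$. Three cases are needed.

| Current point | $(\alpha,\beta)$ | Minimizing $z$ | Minimum of $E$ |
|---|---|---|---|
| $(p^t,\theta)$, $t<T$, $i\le N$ | $(3i,\ 3i)$ | $\theta$ | $\text{const}$ |
| $(\hat x,\theta)$, $i<N$ | $(3i,\ 3i+2)$ | $\theta+2\rho-u$ | $\text{const}-u$ |
| $(\hat x,\theta+\rho)$, $i<N$ | $(3i+3,\ 3i+2)$ | $\theta+4\rho$ | $\text{const}+u$ |

All entries follow from the table of slopes. In the first row we use that $u(p^t)\le\rho-1$ for $t<T$. At the stated value of $z$, the left and right derivatives of $E(\cdot,u)$ are $-2$ and $1$ in the first row, and $-1$ and $2$ in the other two rows. If that value is the end point $4N\rho$, only the left derivative is asserted and needed. So the minimizing $z$ is unique.

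In the first row the minimizing $x$ is $p^{t+1}$, by induction. In the second row, the choice of $\Lambda$ makes the remaining function of $x$ strictly decreasing in every coordinate, so its only minimizer is $\hat x$. In the third row it is strictly increasing in every coordinate, so its only minimizer is $0$. For each $i<N$ we obtain the steps

$$(p^0,\theta)\to\dots\to(p^T,\theta)\to(\hat x,\theta+\rho)\to(p^0,\theta+4\rho).$$

For $i=N$, another $T$ steps lead to $(\hat x,4N\rho)$. The total is $(N+1)T+2N=(N+2)(N+1)^j-2$.

(iv) Suppose that the inclusion holds at $(x,z)\in Q_{j+1}$, and put $s=z+u(x)$. By the sum and chain rules there are

$$\alpha\in\partial\overline\varphi(z)-\partial\underline\varphi(z),\qquad\beta\in\partial\overline\psi(s)-\partial\underline\psi(s),\qquad\mu\in N_{[0,4N\rho]}(z)$$

such that

$$\lambda=\Lambda(\alpha+\beta)+\mu,\qquad(\lambda-\Lambda\beta)\mathbf 1\in\partial g_j(x)-\partial h_j(x)+N_{Q_j}(x). \tag{9}$$

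By the induction hypothesis, $\beta\le0$ implies $x=\hat x$. If $z=4N\rho$, then $\beta=0$ and we are done.

Suppose that $z<4N\rho$. Then $\mu\le0$, and (9) gives $\alpha+\beta\ge0$. Since $\overline\varphi$ and $\underline\varphi$ have no common breakpoint, $\alpha$ lies between the one-sided slopes of $\overline\varphi-\underline\varphi$ at $z$. The same holds for $\beta$ and $\overline\psi-\underline\psi$ at $s$. With $\theta=4\rho i$ and $0\le i<N$, these slopes are as follows.

- The function $\overline\varphi-\underline\varphi$ has slope $1$ on the intervals $(\theta,\theta+\frac12)$ and slope $-2$ elsewhere.
- The function $\overline\psi-\underline\psi$ has slope $-2$ on the intervals $(\theta+\rho-\frac12,\theta+2\rho)$, slope $1$ on the intervals $(\theta+2\rho,\theta+3\rho-\frac12)$, and slope $0$ elsewhere.

In particular $\alpha,\beta\le1$, and hence $\alpha,\beta\ge-1$. From $\alpha\geq -1$ we get $z\in[\theta,\theta+\frac12]$ for some $i<N$. Then $\theta\le s\le\theta+\rho+\frac12<\theta+2\rho$, so $\beta\le0$ and $x=\hat x$. But now $s\in[\theta+\rho,\theta+\rho+\frac12]$, which forces $\beta=-2$. This is a contradiction. □

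**Example 6.2.** For $j=2$ and $N=2$, the points in (iii) are

$$(0,0),\ (1,0),\ (2,0),\ (2,2),\ (0,8),\ (1,8),\ (2,8),\ (2,10),\ (0,16),\ (1,16),\ (2,16).$$

### 6.2. From the Counter to a Location Problem

Write $Q=Q_n$, and let $\hat x$, $T$ and $p^t$ refer to $j=n$. Since $n\ge2$,

$$T=(N+1)^n+(N+1)^{n-1}-2\ge(N+1)^n .$$

**Proposition 6.3.** *Let $B^\nu$ be unit balls such that $e^1,\dots,e^n$ are edge directions of each $(B^\nu)^*$. Let $G^\nu$ and $H^\nu$ be $B^\nu$-sums which, after the addition of suitable constants, converge pointwise to $g_n$ and $h_n$. For every large $\nu$ there is a $B^\nu$-sum $\Omega$ with at most $3n$ terms such that the instance $g=G^\nu+\Omega$, $h=H^\nu$ has the following properties: $\hat x$ is optimal, $\hat x$ is the only critical point, and every run has length at least $(N+1)^n$.*

*Proof.* We first study the pair $(G^\nu+\mathbb I_Q,H^\nu)$, and then replace the indicator function by attraction points.

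*Critical points.* Suppose that, for infinitely many $\nu$, this pair has a critical point $x^\nu\ne\hat x$. Choose $\zeta^\nu\in\partial G^\nu(x^\nu)-\partial H^\nu(x^\nu)$ with $-\zeta^\nu\in N_Q(x^\nu)$. By (F3) we may pass to a subsequence along which $x^\nu\to x\in Q$ and $\zeta^\nu\to\zeta\in\partial g_n(x)-\partial h_n(x)$. Then $-\zeta\in N_Q(x)$, so $x=\hat x$ by Proposition 6.1(iv). By Proposition 6.1(ii), all coordinates of $-\zeta^\nu$ are eventually positive. Such a vector is normal to $Q$ only at $\hat x$, a contradiction.

*Runs.* Choose any run $(x^{\nu,t})_t$ of the pair for each $\nu$. Uniform convergence on $Q$ and Proposition 6.1(i) give $x^{\nu,0}\to p^0$. Suppose that $x^{\nu,t}\to p^t$ for some $t<T$. Then $y^{\nu,t}\to\nabla h_n(p^t)$ by (F3), and uniqueness in Proposition 6.1(iii) gives $x^{\nu,t+1}\to p^{t+1}$. The runs were chosen arbitrarily. Hence, for all large $\nu$, no run reaches $\hat x$ before step $T$.

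*Removing the box.* Fix $\nu$ so large that both conclusions hold. By Lemma 4.1 there is a $B^\nu$-sum $\Omega_0$ with at most $3n$ terms that agrees, on a neighbourhood of $Q$ and up to a constant, with

$$\sum_{j=1}^n\big[(-x_j)_++(x_j-\hat x_j)_+\big].$$

As $\Omega_0$ is convex, its set of minimizers is exactly $Q$. Thus $\partial\Omega_0(x)\subseteq N_Q(x)$ for $x\in Q$. There are only finitely many different sets $\partial\Omega_0(x)$, and they are compact. So there is $c>0$ such that all subgradients of $\Omega_0$ at points outside $Q$ have Euclidean norm at least $c$.

Let $L_G$ and $L_H$ be Lipschitz constants of $G^\nu$ and $H^\nu$. Put $\Omega=W\Omega_0$, where $W$ is so large that $Wc>L_G+L_H$ and $g-h$ is coercive. Outside $Q$, every subgradient of $g$ then has norm greater than $L_H$. Therefore all critical points and all runs of $(g,h)$ lie in $Q$. Since $\Omega$ is constant on $Q$ and $\partial\Omega\subseteq N_Q$ there, they are also critical points and runs of $(G^\nu+\mathbb I_Q,H^\nu)$.

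Finally, the coercive function $g-h$ has a minimizer. It is critical by Theorem 3.1, and so it equals $\hat x$. □

**Theorem 6.4 (Length of the Iteration).** *Let $M\ge6n$ and $v\ge8n^2$. Consider instances of (P) that satisfy (2), with at most $M$ attraction points, at most $M$ repulsion points and at most $v$ extreme points per unit ball.*

*(i) On every such instance, every run has length $O(M^nv^{n\lfloor n/2\rfloor})$.*

*(ii) There is such an instance in which all points use the same norm, the optimal location is the only critical point, and every run has length greater than*

$$\left\lfloor\frac M{6n}\right\rfloor^{n}\left\lfloor\frac v{4n^2}\right\rfloor^{n\lfloor n/2\rfloor}.$$

*The norm, which depends on $M$ and $v$, can be chosen arbitrarily close to the Manhattan norm.*

*Proof.* Part (i) follows from Lemmas 3.3 and 3.4.

For (ii), put $m=\lfloor M/(6n)\rfloor$, $q=\lfloor v/(4n^2)\rfloor$ and $N=mq^{\lfloor n/2\rfloor}$. By (8), $g_n$ is the sum of a linear function and $2n-1$ combs with $N$ teeth, and $h_n$ is the sum of $3n-2$ such combs. All of them lie along the $2n-1$ forms

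$$x_1,\qquad\frac{x_{j+1}}{4\rho_j},\qquad\frac{x_1+\dots+x_{j+1}}{4\rho_j}\qquad(1\le j<n). \tag{10}$$

Split each comb into $m$ combs with $q^{\lfloor n/2\rfloor}$ teeth, and apply Proposition 4.5. For each of $g_n$ and $h_n$, collect the affine parts of the $\nu$-th approximation. By Lemma 4.1, their sum is represented on $[-\nu,\nu]^n$, up to a constant, by at most $n$ further terms.

We obtain $B^\nu$-sums $G^\nu$ and $H^\nu$ as required in Proposition 6.3. The resulting instance has at most $(2n-1)m+4n\le M$ attraction points and at most $(3n-2)m+n\le M$ repulsion points. It satisfies (2) by Theorem 3.1, and all its runs have length greater than $N^n$. □

**Remark 6.5.** Enumerating the primal grid, as in the primal algorithm of [14], does not avoid this bound. The primal grid points with respect to attraction are the extreme points of the sets $\partial g^*(y)$ [25, Definition 3.5 and Theorem 4.5]. In the instance of (ii), the sets from which the $x^t$ are chosen are polytopes contained in $Q$. So some run consists of primal grid points, and its non-critical terms are distinct by Lemma 3.4.

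### 6.3. The Special Case of a Prescribed Gauge

We now fix one unit ball $B$ in advance and use it for all attraction and repulsion points.

**Definition 6.6.** A *chain* of $B^*$ is a sequence $d^1,\dots,d^n$ of linearly independent edge directions such that, for each $j<n$, the plane spanned by $d^j$ and $d^{j+1}$ contains an edge direction parallel to neither of them.

**Theorem 6.7.** *Consider instances that satisfy (2), with at most $M$ points of each kind, all with the unit ball $B$.*

*(i) Suppose that $B^*$ has a chain. For every $M\ge6n$ there is an instance whose optimal location is the only critical point and on which every run has length greater than $(M/(6n))^n$. Consequently the maximal length of a run is $\Theta(M^n)$.*

*(ii) If $B^*$ is a parallelotope, then every run has length at most $n(2M+1)$.*

*Proof.* A linear change of variables maps instances, runs and critical points to instances, runs and critical points. We may therefore replace $B^*$ by its image under any linear bijection.

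(i) Rescale $d^2,\dots,d^n$ in turn so that each $d^{j+1}-d^j$ is an edge direction. Then map $d^j$ to $e^1+\dots+e^j$. Now every $e^j$ and every $e^1+\dots+e^j$ is an edge direction. By (10), so is the normal of every hinge in $g_n$ and $h_n$.

Let $N=\lfloor M/(6n)\rfloor$. Lemma 4.1 gives $B$-sums with at most $(2n-1)N+n$ and $(3n-2)N+n$ terms that agree with $g_n$ and $h_n$ on $[-\nu,\nu]^n$ up to constants. Proposition 6.3 yields an instance with at most $6nN\le M$ points of each kind. Its runs have length at least $(N+1)^n>(M/(6n))^n$. The upper bound follows from Lemmas 3.3 and 3.4.

(ii) We may assume that $B^*$ is a product of intervals. Then $g$ and $h$ are sums of functions of one coordinate each, and (3) holds in each coordinate separately. Each univariate part of $h$ has at most $M$ breakpoints, and hence at most $2M+1$ distinct subdifferentials. By Lemma 3.4, each coordinate is non-critical at most $2M+1$ times. A point is critical as soon as all its coordinates are. □

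**Corollary 6.8.** *Consider the instances of Theorem 6.7.*

*(i) For $n=2$, the maximal length of a run is at most $4M+2$ if $B^*$ is a parallelogram, and it is $\Theta(M^2)$ otherwise.*

*(ii) For $n\ge3$, it is $\Theta(M^n)$ whenever all facets of $B^*$ are simplices. This includes the Chebyshev norm.*

*Proof.* (i) A convex polygon that is not a parallelogram has three pairwise non-parallel edges, and so it has a chain.

(ii) Let $y^0,\dots,y^{n-1}$ be the vertices of a facet of $B^*$. The adjacent facet that omits $y^1$ has one further vertex $y^n$, outside the affine hull of the first facet. The vectors $d^j=y^j-y^0$, $1\le j\le n$, are therefore linearly independent. Since $n\ge3$, the points $y^0,y^j,y^{j+1}$ lie in a common facet for each $1\le j<n$. This facet is a simplex, so $d^j$, $d^{j+1}$ and $d^{j+1}-d^j$ are edge directions. For the Chebyshev norm, $B^*$ is the cross-polytope, whose facets are simplices. □

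## 7. Conclusion

For fixed $n\ge2$, $M\ge6n$ and $v\ge8n^2$, the algorithm of [25] solves $\Theta(M^nv^{n\lfloor n/2\rfloor})$ linear programs in the worst case. Its candidate set cannot be reduced using the repulsion data alone. Replacing the enumeration by the primal-dual iteration saves at most a constant factor in the worst case, even if all distances come from one norm and there is only one critical point.

These lower bounds concern grid enumeration and the iteration (3) for the natural splitting into attraction and repulsion. They are not lower bounds for all algorithms, and the instances use widely differing weights. We leave open the case of equal weights. We also leave open the maximal length of a run for gauges not covered by Theorem 6.7, for example when $B^*$ is a rhombic dodecahedron.

## References

[1] H. Abbaszadehpeivasti, E. de Klerk, M. Zamani: On the rate of convergence of the difference-of-convex algorithm (DCA), arXiv:2109.13566 (2021).

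[2] K. Adiprasito, R. Sanyal: Relative Stanley-Reisner theory and upper bound theorems for Minkowski sums, Publ. Math. IHÉS 124 (2016) 99–163.

[3] N. Amenta, G. M. Ziegler: Deformed products and maximal shadows of polytopes, in: Advances in Discrete and Computational Geometry, Contemp. Math. 223, Amer. Math. Soc., Providence (1999) 57–90.

[4] N. T. An, N. M. Nam, N. D. Yen: A D.C. algorithm via convex analysis approach for solving a location problem involving sets, J. Convex Analysis 23 (2016) 77–101.

[5] A. Ben-Tal, A. Nemirovski: On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193–205.

[6] P. C. Chen, P. Hansen, B. Jaumard, H. Tuy: Weber's problem with attraction and repulsion, J. Region. Sci. 32 (1992) 467–486.

[7] Z. Drezner, G. O. Wesolowsky: The Weber problem on the plane with some negative weights, INFOR 29 (1991) 87–99.

[8] R. Durier, C. Michelot: Geometrical properties of the Fermat-Weber problem, Eur. J. Oper. Res. 20 (1985) 332–343.

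[9] E. Fogel, D. Halperin, C. Weibel: On the exact maximum complexity of Minkowski sums of polytopes, Discrete Comput. Geom. 42 (2009) 654–669.

[10] K. Fukuda, C. Weibel: f-vectors of Minkowski additions of convex polytopes, Discrete Comput. Geom. 37 (2007) 503–516.

[11] S. Gratton, Ph. L. Toint: Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof, arXiv:2601.15970 (2026).

[12] M. I. Karavelas, E. Tzanaki: Tight lower bounds on the number of faces of the Minkowski sum of convex polytopes via the Cayley trick, arXiv:1112.1535 (2011).

[13] V. Klee, G. J. Minty: How good is the simplex algorithm?, in: Inequalities III, O. Shisha (ed.), Academic Press, New York (1972) 159–175.

[14] A. Löhne, A. Wagner: Solving DC programs with a polyhedral component utilizing a multiple objective linear programming solver, J. Glob. Optim. 69 (2017) 369–385.

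[15] J. Matoušek: Lectures on Discrete Geometry, Springer, New York (2002).

[16] P. McMullen: The maximum numbers of faces of a convex polytope, Mathematika 17 (1970) 179–184.

[17] G. Montúfar, Y. Ren, L. Zhang: Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums, SIAM J. Appl. Algebra Geom. 6 (2022) 618–649.

[18] N. M. Nam, R. B. Rector, D. Giles: Minimizing differences of convex functions with applications to facility location and clustering, J. Optimization Theory Appl. 173 (2017) 255–278.

[19] S. Nickel, E. M. Dudenhöffer: Weber's problem with attraction and repulsion under polyhedral gauges, J. Glob. Optim. 11 (1997) 409–432.

[20] T. Pham Dinh, H. A. Le Thi: Convex analysis approach to d.c. programming: theory, algorithms and applications, Acta Math. Vietnam. 22 (1997) 289–355.

[21] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

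[22] I. Singer: A Fenchel-Rockafellar type duality theorem for maximization, Bull. Aust. Math. Soc. 20 (1979) 193–198.

[23] J. F. Toland: Duality in nonconvex optimization, J. Math. Anal. Appl. 66 (1978) 399–415.

[24] A. Vattani: k-means requires exponentially many iterations even in the plane, Discrete Comput. Geom. 45 (2011) 596–616.

[25] A. Wagner, J.-E. Martínez-Legaz, C. Tammer: Locating a semi-obnoxious facility – a Toland-Singer duality based approach, J. Convex Analysis 23 (2016) 1185–1204.

[26] D. Yarotsky: Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103–114.
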